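# Units of Measurement in the Dual Approach to Recursive Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive dual of a contracting problem prices the law of motion for promised utility. Its value therefore depends on the units in which utility is measured. We determine which units give the correct value. We assume finitely many shocks, a compact convex action set and continuous recursive preferences that respond to both current actions and own continuation utility. Such preferences are convex if and only if their aggregator is concave in some units. Debreu's least concave utility then exists and supplies such units. Up to affine changes, these are the only units in which the duality gap vanishes in every convex, possibly history-dependent, environment whose constraints each bound one agent's continuation utilities from below. We give recursions that compute them.

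JEL codes: C61, D11, D81, D86.

Keywords: Dynamic Contracts, Duality, Recursive Utility, Least Concave Utility.

## 1 Introduction

In dynamic contracting problems, agents' continuation utilities serve as state variables. Messner, Pavoni, and Sleet (2013), henceforth MPS, attach multipliers to the laws of motion of these states and show that the resulting dual problem has a Bellman equation in the multipliers. The laws of motion may be non-linear, so the method reaches general recursive preferences. The dual value always bounds the primal value. To make the two equal, MPS assume that the utility aggregators and the constraint functions are concave.

Concavity of an aggregator is not a property of preferences. If utility is passed through an increasing function, the feasible plans and the efficient plans stay the same. The aggregator changes, and so does the dual. A user of the method is thus choosing among infinitely many duals of one economic problem. This paper asks whether there is a right choice of units and, if so, what it is.

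The natural ordinal hypothesis is that preferences and constraints are convex over plans. Three obstacles separate it from the hypothesis of MPS. Convex preferences need not have a concave utility function. A concave utility function need not have a concave aggregator. A constraint that is convex in plans need not be convex in promised utilities. We show that one choice of units removes all three.

The setting has finitely many shocks and a compact convex action set. Each agent's utility is continuous and recursive, and responds both to the current action and to her own continuation utility. We prove that (i) such preferences, if convex, have a concave utility function, and hence a least concave one in the sense of Debreu (1976); (ii) in these units the aggregator is jointly concave; and (iii) the dual is exact in every convex environment if and only if preferences are convex and utility is measured in these units. An environment here has a convex technology and constraints, possibly history-dependent, that each bound one agent's continuation utilities from below. The results need no differentiability or Slater condition, and no discounting assumption beyond continuity.

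The proofs rest on two observations. First, the current compensation that an agent requires for accepting a continuation plan is a convex function of that plan. By recursivity it depends on the plan only through its utility. It therefore provides a concave utility near any given utility level, and these local utilities can be joined. Second, a least concave utility has no curvature to spare on any interval of levels. So it cannot conceal a non-convexity in an aggregator or a constraint into which it is substituted.

The right units can differ from the customary ones. For Epstein-Zin preferences they are units of permanent consumption. With time-additive preferences, additive units can leave a large gap in a convex default problem. With endogenous discounting, both the natural units and their logarithm can fail while a particular power succeeds.

Section 2 states the problem and Section 3 gives examples. Section 4 constructs concave aggregators, and Section 5 characterizes the units in which the dual is exact. Section 6 applies the results to dual value iteration under limited commitment. Section 7 shows how to compute the units.

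**Literature** The dual studied here is that of MPS, whose paper was published in revised form as Pavoni, Sleet, and Messner (2018). Marcet and Marimon (2019) develop a recursive saddle point method. Bloise and Siconolfi (2022) obtain the efficient frontier from a recursion on welfare weights, exactly under convexity and with random signals otherwise. Shen, Kübler, and Zhou (2025) identify the duals of time-additive non-convex problems with lottery problems. We keep the deterministic problem and the number of co-states fixed, and vary only the units. Monotone transformations have been used to close duality gaps in static problems, for example by Li (1995).

Lucas and Stokey (1984) and Boyd (1990) deduce concavity of the recursive utility of Koopmans (1960) from concavity of its aggregator. Theorem 1 is a converse that starts from convex preferences alone. We know of no earlier converse of this kind. Werner (2024) uses ordinal transformations to study existence, discounting and attitudes to risk and timing.

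Convex preferences without a concave representation go back to de Finetti (1949); see also Kannai (1977). Debreu and Koopmans (1982) show that quasi-concavity of an additive function imposes cardinal curvature on its summands. Our Lemma 1 is in that spirit, but assumes no additivity. Its compensation function is a relative of the benefit function of Luenberger (1992).

## 2 Decision Maker's Problem

**Shocks and Plans** Let $\mathcal S$ be a finite set of shocks and $\mathcal A$ a compact convex subset of a Euclidean space. A history $h$ is a finite sequence of shocks beginning with a seed $s_0$. Its last shock is $s(h)$ and its successors are $(h,s')$. A plan $\alpha$ assigns an action $a(h)\in\mathcal A$ to each history. It consists of a first action $a_0$ and continuation plans $\alpha|s'$, all of which can be chosen independently. The set $\mathscr A$ of plans is convex, and is compact in the product topology.

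**Preferences** There are finitely many agents $i$. We drop the index when discussing one of them. Her utility $V:\mathcal S\times\mathscr A\to\mathbb R$ satisfies
$$V(s,\alpha)=G\big[s,a_0,\{V(s',\alpha|s')\}_{s'\in\mathcal S}\big].\tag{1}$$
The aggregator $G$ is the composition of the time and stochastic aggregators of MPS. Let $\mathcal V_s$ be the range of $V(s,\cdot)$ and let $\mathcal V'=\prod_{s'}\mathcal V_{s'}$. The following assumptions are maintained throughout.

**Assumption 1.** *Each $V(s,\cdot)$ is continuous. Each $G[s,a,v']$ is continuous in $(a,v')\in\mathcal A\times\mathcal V'$ and non-decreasing in $v'$.*

**Assumption 2.** *(i) For each $s$ and $v'$, $G[s,\cdot,v']$ is not constant. (ii) For each $s'$ there is an $s$ such that $G[s,a,v']$ is everywhere strictly increasing in $v'(s')$.*

Thus each $\mathcal V_s$ is a non-degenerate compact interval. Preferences are *convex* if each $V(s,\cdot)$ is quasi-concave.

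**Units** A choice of *units* is a family $\phi$ of continuous, strictly increasing functions $\phi_s:\mathcal V_s\to\mathbb R$. Utility in these units is written $w=\phi_s(v)$, and its aggregator is
$$G^\phi[s,a,w']=\phi_s\Big(G\big[s,a,\{\phi_{s'}^{-1}(w'(s'))\}_{s'}\big]\Big).$$
We call $G^\phi$ *concave* if it is jointly concave in $(a,w')$ for each $s$.

A continuous function $U$ on a convex set is *least concave* if it is concave and every continuous, strictly increasing $\psi$ on its range with $\psi\circ U$ concave is itself concave. Units are least concave if each $\phi_s\circ V(s,\cdot)$ is. Any two such choices of $\phi_s$ are concave functions of each other, and so agree up to a positive affine transformation.

**Environments** The decision maker also has a backward-looking state $k\in\mathcal K$ and an action of her own, $b\in\mathcal B$. Both sets are compact, convex and finite-dimensional. Write $z=(k,a,b)\in\mathcal Z=\mathcal K\times\mathcal A\times\mathcal B$. The state obeys
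$$k(s_0)=\bar k,\qquad k(h,s')=W^K[s(h),z(h)],\tag{2}$$
where each $W^K[s,\cdot]:\mathcal Z\to\mathcal K$ is affine. Convex technologies fit this form, since next period's capital can be made a component of $b$. The remaining constraints are, for all $i$ and $h$,
$$\big(z(h),\{V^i(s',\alpha|h,s')\}_{s'}\big)\in\mathcal C^i_h.\tag{3}$$
Each $\mathcal C^i_h\subset\mathcal Z\times\mathcal V^{i\prime}$ is closed. It is also *upward closed*: raising a utility coordinate preserves membership. The primal problem is
$$P^\phi=\sup\ \sum_i\lambda^i\phi^i_{s_0}\big(V^i(s_0,\alpha)\big)+\sum_hf_h(z(h))\quad\text{subject to (2) and (3)}.\tag{P}$$
Here $\lambda\ge0$, and the $f_h$ are continuous and concave with $\sum_h\max|f_h|<\infty$.

An *environment* is a list $(s_0,\mathcal K,\mathcal B,\bar k,W^K,\{\mathcal C^i_h\},\lambda,\{f_h\})$ for which (P) is feasible. Units do not affect the feasible set. Nor do they affect the ranking of plans if $\lambda=0$, or if the objective is one agent's utility. Our negative results use only these two cases.

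**Definition 1.** An environment is *convex* if, for each $i$ and $h$, the set
$$\big\{(z,\{\alpha_{s'}\}_{s'})\ :\ (z,\{V^i(s',\alpha_{s'})\}_{s'})\in\mathcal C^i_h\big\}$$
is convex. It is *simple* if (3) requires only that $z(h)$ lie in a closed convex set and that $V^i(s(h),\alpha|h)\ge\underline v^i_h$ for given numbers $\underline v^i_h$.

Both notions are ordinal. In a simple environment outside options are exogenous. In a convex one they may depend on capital and on actions.

**The Dual** A *primal process* $\pi$ consists of an initial utility vector $w(s_0)$ and, at each $h$, a current choice $(z(h),w'(h))$. Utilities are restricted to the intervals $\phi^i_s(\mathcal V^i_s)$. Each current choice must lie in the sets $\mathcal C^i_h$, expressed in units $\phi$. The laws of motion are not imposed.

Write $w(h,s')=w'(h)(s')$, and let $k^-(h)$ be the value that the right side of (2) prescribes for $k(h)$. For an absolutely summable family of co-states $\theta=\{q^V(h),q^K(h)\}$, let
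$$\begin{aligned}\mathscr L(\pi,\theta)={}&\lambda\cdot w(s_0)+\sum_hf_h(z(h))+\sum_hq^K(h)\cdot\{k^-(h)-k(h)\}\\&+\sum_hq^V(h)\cdot\big\{G^\phi[s(h),a(h),w'(h)]-w(h)\big\}.\end{aligned}$$
The dual value is
$$D^\phi=\inf_\theta\sup_\pi\mathscr L(\pi,\theta).\tag{D}$$
This is the dual of MPS, with discount factors absorbed into the co-states and with one change. MPS write (3) as $H\ge0$ and price it too, whereas we impose it on each current choice. Our value is no larger than theirs, whatever $H$ is used, so a gap in (D) is also a gap for them. Proposition 1 covers both versions.

In any units, the Lagrangian is additively separable across current choices. This is the property behind the recursive decomposition in MPS. Weak duality gives $D^\phi\ge P^\phi$. We call the dual *exact* if equality holds.

## 3 Examples

**Example 1** (*Epstein-Zin preferences*). Let consumption lie in $[\underline c,\overline c]$ with $0<\underline c<\overline c$. Let $Q$ be a transition matrix under which every shock has a predecessor. For $\delta\in(0,1)$ and positive $\rho,\gamma\ne1$, the aggregator of Epstein and Zin (1989) is
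$$v=\Big[(1-\delta)c^{1-\rho}+\delta\Big(\sum_{s'}Q(s,s')v'(s')^{1-\gamma}\Big)^{\frac{1-\rho}{1-\gamma}}\Big]^{\frac1{1-\rho}}.$$
As is well known, this aggregator and its utility are concave. The constant plan $c$ has utility $c$, so any transformation that preserves concavity of utility is concave. Permanent consumption is therefore the least concave unit.

MPS use $w=v^{1-\rho}/(1-\rho)$. If $\gamma<\rho<1$, their certainty equivalent is a power mean with exponent above one, which is not concave when there is risk. Expected utility units, $w=v^{1-\gamma}/(1-\gamma)$, fail in the opposite case $\gamma>\rho$. For a riskless continuation they give $dw/dw'=\delta(v'/v)^{\gamma-\rho}$, which is strictly increasing in $v'$. In both cases utility is concave and the aggregator is not. By Theorem 2, the dual then has a gap in some simple environment. □

**Example 2** (*Default with capital*). A borrower consumes $c\in[0,1]$ and has additive utility $v=(1-\delta)\sqrt c+\delta v'$. If she defaults with capital $k\in[0,1]$, she consumes $k$ forever. The no-default constraint is $v\ge\sqrt k$. For simplicity let $k'=k$ and $\bar k=1/4$. A lender maximizes $-(1-\delta)\sum_t\delta^tc_t$. By Jensen's inequality the optimal value is $-1/4$.

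Suppose that the constraint is priced in the form $v-\sqrt k\ge0$, as in MPS. Set $c\equiv1/16$ and $v\equiv1/4$. Give weight $3/4$ to the process with $k\equiv0$ and weight $1/4$ to the process with $k\equiv1$. Every priced constraint has average zero, so the dual value is at least $-1/16$. The dual reports at most a quarter of the true cost.

The environment is nonetheless convex. In the least concave units $w=v^2$, the aggregator is concave and the constraint is $w\ge k$. In those units the dual is exact. □

**Example 3** (*Endogenous discounting*). Let $\mathcal A=[\underline a,\overline a]$ with $0<\underline a<\overline a<1$, and let $\kappa>1$. Consider
$$v=(1-a)^\kappa(v'-1),$$
an aggregator of the type studied by Epstein (1983). It is not concave, because it is linear in $v'$ and has a non-zero cross derivative. In the units $-\log(-v)$ it is strictly convex in $a$.

Let $\bar\beta=(1-\underline a)^\kappa$ be the largest discount factor. Appendix D shows that preferences are convex if and only if
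$$\sqrt{\bar\beta}\le\frac{\kappa-1}{\kappa+1},\tag{4}$$
and that the aggregator is then concave in the units $-(-v)^{2/(\kappa+1)}$. □

## 4 Concave Aggregators

This section shows that suitable units exist whenever preferences are convex. Convex sets are subsets of Hausdorff topological vector spaces. We use the following result.

**Debreu's theorem** (Debreu, 1976). *If a preference on a convex set has a continuous concave representation, then it has one of which every other continuous concave representation is a concave function.*

Its hypothesis can fail for convex preferences. The first lemma shows that it holds for a sub-utility that can be traded against something else.

**Lemma 1.** *Let $U$ be continuous on a compact convex set $X$, with non-degenerate range $I$. Let $\Gamma:\mathcal A\times I\to\mathbb R$ be continuous, strictly increasing in $m\in I$ and, for each $m$, not constant in $a$. If $\Gamma(a,U(x))$ is quasi-concave in $(a,x)$, then $\psi\circ U$ is concave for some continuous, strictly increasing $\psi:I\to\mathbb R$.*

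*Proof.* See Appendix A. □

Substituting concave utilities into a convex, upward closed constraint gives a convex constraint. The second lemma shows that least concave utilities allow this inference to be reversed.

**Lemma 2.** *For $j=1,\dots,n$, let $U_j$ be least concave on a compact convex set $X_j$, with range $I_j$. Let $Z$ be convex and let $\mathcal C\subset Z\times\prod_jI_j$ be closed and upward closed. If*
$$\{(z,x_1,\dots,x_n):(z,U_1(x_1),\dots,U_n(x_n))\in\mathcal C\}$$
*is convex, then $\mathcal C$ is convex.*

*Proof.* See Appendix A. □

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) Preferences are convex.*

*(ii) The aggregator is concave in some units.*

*(iii) Least concave units exist, and the aggregator is concave in them.*

*Proof.* Assume (i). Fix $s'$, take $s$ from Assumption 2(ii), and fix the continuation plans that follow shocks other than $s'$. Then (1) has the form in Lemma 1, with $U=V(s',\cdot)$. So $V(s',\cdot)$ has a continuous concave representation, and by Debreu's theorem a least concave one. The transformation that produces it is a strictly increasing bijection between intervals, hence continuous. Since $s'$ was arbitrary, least concave units $\phi$ exist.

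Now fix any $s$ and let $\mathcal C=\{((w,a),w'):w\le G^\phi[s,a,w']\}$. This set is closed, and upward closed in $w'$. Substituting $w'(s')=\phi_{s'}(V(s',\alpha|s'))$ turns it into the hypograph of $\phi_s\circ V(s,\cdot)$, which is convex. By Lemma 2, $\mathcal C$ is convex. This proves (iii), and (iii) implies (ii).

Finally, let $G^\phi$ be concave. Take a convex combination of two plans, and the same combination of their utility processes in units $\phi$. The result satisfies $w(h)\le G^\phi[s(h),a(h),w'(h)]$ at every history. By Lemma 3 in Appendix A, $w(s_0)$ is at most the utility of the combined plan. Hence each $\phi_s\circ V(s,\cdot)$ is concave, which gives (i). □

**Remark 1.** Assumption 2(ii) cannot simply be dropped. An agent who ignores the future can have any continuous convex preference over $\mathcal A$, including one with no concave representation.

## 5 Relating Primal and Dual

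We first record a sufficient condition for exactness. It is a standard minimax argument, in which compactness takes the place of a Slater condition.

**Proposition 1.** *Suppose that, in units $\phi$, every aggregator is concave and every set $\mathcal C^i_h$ is convex. Then $D^\phi=P^\phi$. The same holds if the constraints are priced through continuous concave functions $H$ that describe these sets.*

*Proof.* See Appendix B. □

Such functions always exist: one may take minus the distance to the set. The next theorem answers the question posed in the introduction.

**Theorem 2.** *Let Assumptions 1 and 2 hold for every agent, and fix units $\phi$.*

*(i) The dual is exact in every simple environment if and only if every agent's aggregator is concave in units $\phi$. Such units exist if and only if every agent's preferences are convex.*

*(ii) The dual is exact in every convex environment if and only if every agent's preferences are convex and her units are least concave.*

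*Proof.* See Appendix B. □

With exogenous outside options, several units may work. Once all convex constraints are admitted, only one choice remains, up to positive affine transformations. It depends on the agent's preferences alone. It can therefore be found once and reused when the technology, the outside options or the other agents change.

The uniqueness has a simple source. The dual enforces promises only on average, and the units determine how the average is taken. If the aggregator is not concave, a lottery over actions and promises appears to deliver more utility than its mean does. If utility is more concave than necessary, a lottery over promises appears too cheap, and can be used to relax a constraint.

**Remark 2.** The necessity statements concern classes of environments, and their proofs use history-dependent constraints. Other units may be exact in a particular environment.

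**Remark 3.** It matters that each constraint involves one agent. Suppose that two agents have identical convex preferences. The constraint $\max\{v^{1\prime}(s'),v^{2\prime}(s')\}\ge\underline v$ is convex over plans. For interior $\underline v$, it is not convex over promises in any units.

## 6 Dual Value Iteration

We now apply Theorem 1 to stationary risk sharing with limited commitment. There is no $k$ or $b$. At shock $s$, actions lie in a compact convex set $\mathcal T(s)\subset\mathcal A$, and agent $i$ has outside option $\underline v^i(s)\in\mathcal V^i_s$. Following MPS, we assume that there are strict gains from one period of trade.

**Assumption 3.** *For each $s$ there is an $\tilde a(s)\in\mathcal T(s)$ with $G^i[s,\tilde a(s),\{\underline v^i(s')\}_{s'}]>\underline v^i(s)$ for all $i$.*

This assumption is also ordinal. Let preferences be convex. Choose units in which the aggregators are concave, normalized to have range $[0,1]$. Write $\underline w(s)$ for the outside options in these units, and $\varepsilon\in(0,1]$ for the smallest slack in Assumption 3, also in these units.

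Let $\mathcal P(s)$ be the set of $(a,w')$ with $a\in\mathcal T(s)$ and $G^\phi[s,a,w']\ge\underline w(s)$. On co-states $y\ge0$, the dual Bellman operator is
$$\mathbf B(D)(s,y)=\inf_{y'\ge0}\max_{\mathcal P(s)}\Big\{y\cdot G^\phi[s,a,w']-\sum_{s'}y'(s')\cdot w'(s')+\sum_{s'}D(s',y'(s'))\Big\}.$$
Let $P^*(s,y)$ be the primal value with seed $s$ and Pareto weights $y$. Put $\underline D(s,y)=y\cdot\underline w(s)$ and $\overline D(s,y)=\|y\|_1$.

**Proposition 2.** *Under Assumptions 1 to 3 and convex preferences, in the units just chosen, $\mathbf B(P^*)=P^*$. For every $D$ with $\underline D\le D\le\overline D$ and every $n\ge1$,*
$$|\mathbf B^n(D)(s,y)-P^*(s,y)|\le(1-\varepsilon)^n\|y\|_1.$$

*Proof.* See Appendix C. □

The convergence argument is the concavity argument of MPS. Theorem 1 is what identifies its limit with the primal value under ordinal assumptions alone.

## 7 Computing the Units

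Least concave units are defined by a condition on the infinite-dimensional set of plans. They can be found from two recursions in at most two continuous variables. For $v^0,v^1\in\mathcal V_s$, let
$$M^*_s(v^0,v^1)=\min\Big\{V\big(s,\tfrac12\alpha^0+\tfrac12\alpha^1\big):V(s,\alpha^j)=v^j,\ j=0,1\Big\}.$$
This is the lowest utility that can result from averaging plans with the given utilities. For functions $M_s:\mathcal V_s^2\to\mathcal V_s$, define
$$\mathbf T(M)_s(v^0,v^1)=\inf\ G\Big[s,\tfrac12a^0+\tfrac12a^1,\big\{M_{s'}(v^{0\prime}(s'),v^{1\prime}(s'))\big\}_{s'}\Big],$$
where the infimum is over pairs $(a^j,v^{j\prime})$ with $G[s,a^j,v^{j\prime}]=v^j$.

Next let $\phi^0_s$ be the indicator function of the point $\max\mathcal V_s$, and set
$$\phi^{n+1}_s(v)=\sup\Big\{\tfrac12\phi^n_s(v^0)+\tfrac12\phi^n_s(v^1):M^*_s(v^0,v^1)\le v\Big\}.\tag{5}$$
Building a concave utility from such inequalities follows de Finetti (1949) and Kannai (1977). The operator $\mathbf T$ obtains the inequalities from the one-period aggregator.

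**Proposition 3.** *Let Assumptions 1 and 2 hold. (i) From any $M$, $\mathbf T^n(M)$ converges uniformly to $M^*$. Preferences are convex if and only if $M^*_s(v^0,v^1)\ge\min\{v^0,v^1\}$ everywhere. (ii) If they are convex, $\phi^n$ converges uniformly to the least concave units with range $[0,1]$.*

*Proof.* See Appendix C. □

## 8 Conclusion

For the preferences studied here, assuming a concave aggregator amounts to assuming convex preferences and choosing units well. Least concave units make the recursive dual exact in every convex environment, and no others do. These results concern values. Recovering policies still requires attainment and uniqueness conditions of the kind given by MPS. We have not treated forward-looking states that enter one another's laws of motion, as in their monetary policy example, or hidden information constraints, which are not monotone in continuation utilities.

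# Appendix

## A Proofs for Section 4

We use two elementary facts. First, a function on a convex set is concave if, on every line segment, it is concave near every point. Second, let $U$ be continuous and quasi-concave on a compact convex set, with range $I$, and let $l\in I$.

**(F)** *If $g:[l,\max I]\to\mathbb R$ is upper semicontinuous and $g\circ U$ is concave on $\{U\ge l\}$, then $g$ is continuous.*

To see this, take a segment from a point where $U=l$ to a maximizer of $U$. The function $U$ maps it onto $[l,\max I]$. On the segment, $g\circ U$ is concave and upper semicontinuous, hence continuous. Because the segment is compact, continuity passes to $g$.

**Lemma 3.** *If $v(h)\in\mathcal V_{s(h)}$ and $v(h)\le G[s(h),a(h),\{v(h,s')\}_{s'}]$ at all histories, then $v(h)\le V(s(h),\alpha|h)$ at all histories. The same holds in any units.*

*Proof.* It suffices to treat $h=s_0$. Let $\alpha^T$ follow $\alpha$ before date $T$ and continue at each date $T$ history $h$ with a plan of utility $v(h)$. Monotonicity and backward induction give $v(s_0)\le V(s_0,\alpha^T)$. Since $\alpha^T\to\alpha$, continuity gives the result. A change of units preserves all the inequalities. □

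*Proof of Lemma 1.* Fixing $a$ shows that $U$ is quasi-concave.

*Step 1: local utilities.* Fix $m^*\in I$. Choose $a^0$, $a^1$ and $c$ with $\Gamma(a^0,m^*)<c<\Gamma(a^1,m^*)$. These inequalities persist on a closed interval $J$ that is a neighborhood of $m^*$ in $I$. Put $a^t=(1-t)a^0+ta^1$. For $m\ge\min J$, let
$$\tau(m)=\min\{t\in[0,1]:\Gamma(a^t,m)\ge c\}.$$
This function is non-increasing and lower semicontinuous. It is strictly decreasing on $J$. Indeed, for $m<m'$ in $J$ we have $\tau(m)>0$ and $\Gamma(a^{\tau(m)},m')>c$, so a smaller $t$ suffices at $m'$.

The set $\{(t,x):\Gamma(a^t,U(x))\ge c\}$ is convex. Hence $\tau\circ U$ is convex on $\{U\ge\min J\}$. By (F), $g=-\tau$ is continuous.

*Step 2: joining them.* By compactness there is a partition $m_0<\dots<m_N$ of $I$ such that each $[m_{j-1},m_j]$ lies in the interior, relative to $I$, of an interval $J_j$ from Step 1. Let $g_j$ be the associated function.

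Consider $p=m_j$ with $0<j<N$. Let $x^t$ run along a segment from a minimizer of $U$ to a maximizer. By quasi-concavity, $U(x^t)$ is non-decreasing. Choose $t^*\in(0,1)$ with $U(x^{t^*})=p$.

Each of $g_j(U(x^t))$ and $g_{j+1}(U(x^t))$ is concave on an interval that contains $1$ and has $t^*$ in its interior. Each is strictly larger at $1$ than at $t^*$. Their one-sided derivatives at $t^*$ are therefore finite and positive. It follows that
$$\frac{g_{j+1}(m)-g_{j+1}(p)}{g_j(m)-g_j(p)}$$
is bounded for $m\ne p$ near $p$.

Working upward in $j$, apply a positive affine transformation to $g_{j+1}$ so that $g_{j+1}(p)=g_j(p)$ and this ratio is at most one near $p$. Define $\psi=g_j$ on $[m_{j-1},m_j]$. Then $\psi$ is continuous and strictly increasing, and it equals $\min\{g_j,g_{j+1}\}$ near each interior $m_j$. Thus $\psi\circ U$ is locally concave on every segment, and so is concave. □

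*Proof of Lemma 2.* First let $n=1$ and drop the index. Take $(z^0,m^0)$ and $(z^1,m^1)$ in $\mathcal C$, with $m^0\le m^1$. Let $(z^t,m^t)$, $t\in[0,1]$, be the segment joining them. For $m\in[m^0,\max I]$, upward closure gives $(z^0,m)\in\mathcal C$, so we may define
$$g(m)=\max\{t\in[0,1]:(z^t,m)\in\mathcal C\}.$$
Fixing an $x$ with $U(x)=m$ shows that the section of $\mathcal C$ at $m$ is convex. Thus $(z^t,m)\in\mathcal C$ exactly when $t\le g(m)$.

The function $g$ is non-decreasing and upper semicontinuous. By the convexity hypothesis, $g\circ U$ is concave on $\{U\ge m^0\}$. By (F), $g$ is continuous.

We claim that $g$ is concave. If not, there are $p<r<q$ such that $g(r)$ lies strictly below the chord of $g$ over $[p,q]$. Since $g$ is non-decreasing, this chord has positive slope. Lower it slightly to obtain a strictly increasing affine function $\ell$ with
$$g(p)>\ell(p),\qquad g(r)<\ell(r),\qquad g(q)>\ell(q).$$
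Let $\chi=\min\{g,\ell\}$ on $[p,q]$, and let $\chi=\ell$ on the rest of $I$. Then $\chi$ is continuous and non-decreasing, and it equals $\ell$ near $p$ and near $q$.

Near a point with $U\in(p,q)$, $\chi\circ U$ is a minimum of two concave functions. Near any other point it equals $\ell\circ U$. Hence $\chi\circ U$ is concave. So $\psi=\chi+\ell$ is continuous and strictly increasing, and $\psi\circ U$ is concave. Since $U$ is least concave, $\psi$ must be concave. But $\psi$ equals $2\ell$ at $p$ and $q$ and is below $2\ell$ at $r$. This contradiction proves the claim.

Since $g(m^0)\ge0$ and $g(m^1)=1$, concavity gives $g(m^t)\ge t$. So $(z^t,m^t)\in\mathcal C$.

For general $n$, replace the variables $x_j$ by their utility levels one at a time. At step $j$, apply the case $n=1$ with $Z\times\prod_{l<j}I_l\times\prod_{l>j}X_l$ in place of $Z$. The relevant set is closed because the $U_l$ are continuous, and it is upward closed in the $j$th level. The preceding step supplies the convexity hypothesis. □

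## B Proofs for Section 5

We use the following case of the theorem of Sion (1958). If a function on a product of convex sets is continuous and concave in the first variable, continuous and affine in the second, and the first set is compact, then the maximum over the first and the infimum over the second can be interchanged.

*Proof of Proposition 1.* Consider the version in which the constraints are priced, with multipliers $q^H\ge0$. Its value is at least $D^\phi\ge P^\phi$, so it suffices to bound it above by $P^\phi$.

Restrict the infimum to finitely supported multipliers with $q^V\ge0$. This can only raise the value. The set of primal processes is compact and convex. For the restricted multipliers, the Lagrangian is continuous and concave in $\pi$. By Sion's theorem, the restricted value is the maximum of $\lambda\cdot w(s_0)+\sum_hf_h(z(h))$ subject to (2), $H\ge0$ and
$$w(h)\le G^\phi[s(h),a(h),w'(h)]\quad\text{for all }h.$$
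For any such process, Lemma 3 shows that the true utilities of its plan are at least $w(h)$. Since the sets $\mathcal C^i_h$ are upward closed, the plan satisfies (3). Since $\lambda\ge0$, its payoff in (P) is at least that of the process. The maximum is therefore at most $P^\phi$. □

*Proof of Theorem 2. Sufficiency.* In a simple environment the participation constraints read $G^{i,\phi}[s,a,w']\ge\text{constant}$. They are convex if the aggregators are concave, so Proposition 1 applies. In a convex environment with convex preferences and least concave units, Theorem 1 makes the aggregators concave and Lemma 2 makes every $\mathcal C^i_h$ convex. Proposition 1 applies again.

*Necessity of a concave aggregator.* Suppose that agent $i$'s aggregator $G^\phi[s,\cdot,\cdot]$ is not concave. By continuity there are points $(a^0,w^0)$ and $(a^1,w^1)$, with midpoint $(\bar a,\bar w)$, such that
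$$\tfrac12G^\phi[s,a^0,w^0]+\tfrac12G^\phi[s,a^1,w^1]>G^\phi[s,\bar a,\bar w].\tag{6}$$
For each $s'$, choose a plan $\alpha_{s'}$ that gives her utility $\bar w(s')$ in units $\phi$.

Consider the environment with seed $s$, $\mathcal K=\mathcal A$, $\bar k=\bar a$, $W^K\equiv\bar a$ and a singleton $\mathcal B$. Require $a=k$ at date $0$, and require actions to follow $\alpha_{s'}$ after shock $s'$. Let the objective be agent $i$'s utility. This environment is both simple and convex, whatever the preferences. It has one feasible plan, whose value is the right side of (6).

Construct primal processes $\pi^0$ and $\pi^1$ as follows. After date $0$, their current choices are those generated by the feasible plan. At date $0$, $\pi^j$ sets $k=a=a^j$, promises $w^j$ to agent $i$, and promises the other agents their true continuation utilities. It sets $w(s_0)$ to satisfy the date $0$ law of motion.

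Only two kinds of priced constraint can be violated: the initial condition, by $\bar a-a^j$, and agent $i$'s date $1$ laws of motion, by $\bar w-w^j$. Both average to zero over $j$. So for every $\theta$, the average of $\mathscr L(\pi^0,\theta)$ and $\mathscr L(\pi^1,\theta)$ is the left side of (6). Hence $D^\phi>P^\phi$. Together with Theorem 1, this proves (i).

*Necessity of least concave units.* Suppose that the dual is exact in every convex environment. By the preceding argument, the aggregators are concave. By the last paragraph of the proof of Theorem 1, utilities are concave in units $\phi$, and preferences are convex.

Fix an agent and a shock $s'$, and let $\phi^*_{s'}$ be her least concave unit with range $[0,1]$. Then $\phi_{s'}=\psi\circ\phi^*_{s'}$, with $\psi$ concave and strictly increasing. Suppose that $\psi$ is not affine. Then
$$m=\psi^{-1}\big(\tfrac12\psi(0)+\tfrac12\psi(1)\big)<\tfrac12.$$
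Choose a plan $\alpha$ with $\phi^*_{s'}(V(s',\alpha|s'))=m$.

Consider an environment with a singleton $\mathcal K$ and $\mathcal B=[0,1]$, in which actions must follow $\alpha$. Let the objective be $b(s_0)$, and impose at date $0$ the further constraint
$$b\le\phi^*_{s'}(v'(s')).$$
This environment is convex because $\phi^*_{s'}\circ V(s',\cdot)$ is concave. Its primal value is $m$.

For $j=0,1$, modify the process generated by $\alpha$ at date $0$ only. Set $b=j$, promise the agent $w'(s')=\psi(j)$, and set $w(s_0)$ to satisfy its law of motion. Both current choices satisfy the constraint. The only violated law of motion is hers at $(s_0,s')$, where the residual $\psi(m)-\psi(j)$ averages to zero. Hence $D^\phi\ge\frac12>m$, a contradiction. So $\psi$ is affine and $\phi_{s'}$ is least concave. □

## C Proofs for Sections 6 and 7

*Proof of Proposition 2.* By Lemma 3, the plan that always plays $\tilde a(s)$ is feasible. Let $\mathcal X(s)$ be the set of non-negative vectors that are weakly dominated by the utility vector of a feasible plan with seed $s$. Feasible plans form a compact convex set, and utilities are continuous and concave. So $\mathcal X(s)$ is non-empty, compact and convex, and $P^*(s,y)=\max_{x\in\mathcal X(s)}y\cdot x$.

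Substitute this expression into $\mathbf B$ and apply Sion's theorem:
$$\mathbf B(P^*)(s,y)=\max\big\{y\cdot G^\phi[s,a,w']:(a,w')\in\mathcal P(s),\ w'(s')\in\mathcal X(s')\text{ for all }s'\big\}.$$
Every feasible plan supplies such a pair $(a,w')$. Conversely, given a pair, following $a$ by feasible plans that dominate $w'$ gives a feasible plan with no lower payoff. Thus $\mathbf B(P^*)=P^*$. Also $\underline D\le P^*\le\overline D$.

The operator $\mathbf B$ is monotone and concave, being an infimum of non-decreasing affine functions of $D$. Choosing $y'=0$ gives $\mathbf B(\overline D)\le\overline D$. Choosing $(\tilde a(s),\{\underline w(s')\})$ in the maximum gives
$$\mathbf B(\underline D)\ge\underline D+\varepsilon\|y\|_1\ge\underline D+\varepsilon(\overline D-\underline D).$$
So $\mathbf B$ maps the interval $[\underline D,\overline D]$ into itself. Let $D_1$ and $D_2$ lie in this interval, with $D_1-\underline D\ge t(D_2-\underline D)$ for some $t\in[0,1]$. Then
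$$\mathbf B(D_1)-\underline D\ \ge\ t\big(\mathbf B(D_2)-\underline D\big)+(1-t)\big(\mathbf B(\underline D)-\underline D\big)\ \ge\ \big(t+(1-t)\varepsilon\big)\big(\mathbf B(D_2)-\underline D\big).$$
Starting from $t=0$, we obtain $t=1-(1-\varepsilon)^n$ after $n$ steps. Hence $\mathbf B^n(D_2)-\mathbf B^n(D_1)\le(1-\varepsilon)^n\|y\|_1$. Apply this to $D$ and $P^*$ in both orders. □

*Proof of Proposition 3.* (i) Let $\underline M_s\equiv\min\mathcal V_s$ and $\overline M_s\equiv\max\mathcal V_s$. Consider pairs of plans with utilities $v^0$ and $v^1$, and for each pair the plan that follows their average for $n$ periods and a worst plan thereafter. By induction, $\mathbf T^n(\underline M)_s(v^0,v^1)$ is the minimum utility of such a plan. The induction uses monotonicity of $G$ and the independence of continuation plans across shocks. The same description holds for $\overline M$, with best plans.

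By uniform continuity of $V$, both sequences converge uniformly to $M^*$. Since $\mathbf T$ is monotone, $\mathbf T^n(M)$ lies between them. The convexity criterion holds because a closed set that contains the midpoints of its points is convex.

(ii) Fix $s$ and drop it from the notation. Let $\phi^*$ be the least concave unit with range $[0,1]$. Each $\phi^n$ is non-decreasing. Since $M^*(v,v)\le v$, the sequence is non-decreasing in $n$. Concavity of $\phi^*\circ V$ gives $\phi^*(M^*(v^0,v^1))\ge\frac12\phi^*(v^0)+\frac12\phi^*(v^1)$, so $\phi^n\le\phi^*$ by induction.

Let $\phi^\infty\le\phi^*$ be the limit. By (5) and monotonicity, $\phi^\infty\circ V$ is midpoint concave. Being bounded, it is concave.

Take a segment $\alpha^t$ from a worst plan to a best plan. The function $\phi^\infty(V(\alpha^t))$ is concave, so it is continuous on $(0,1)$. It lies between $t$ and $\phi^*(V(\alpha^t))$, so it is continuous at both ends. As in (F), $\phi^\infty$ is continuous.

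Now $\phi^\infty+\phi^*$ is continuous and strictly increasing, and makes $V$ concave. It is therefore a concave function of $\phi^*$. Its end values are $0$ and $2$, so it is at least $2\phi^*$. Thus $\phi^\infty=\phi^*$. Non-decreasing functions that converge pointwise to a continuous function on a compact interval converge uniformly. □

## D Calculations for Example 3

Put $e=1-a$ and $x=-v$, so that $x=e^\kappa(1+x')$. The largest value of $x$ is $\bar\beta/(1-\bar\beta)$.

*Sufficiency of (4).* Let $p=2/(\kappa+1)$ and $u=x^p$. Then $u=e^{\kappa p}\chi(u')$, where $\chi(u')=(1+u'^{1/p})^p$. We need this function to be convex in $(e,u')$. Since $\kappa p>1$, its Hessian is positive semidefinite exactly when
$$\frac{\chi\chi''}{(\chi')^2}\ge\frac{\kappa p}{\kappa p-1}=\frac{2\kappa}{\kappa-1}.$$
Differentiation shows that the left side is $(1-p)/(px')=(\kappa-1)/(2x')$. The condition is thus $x'\le(\kappa-1)^2/(4\kappa)$. It holds on the whole range of $x'$ exactly when (4) does. The aggregator is then concave in the units $-u$, and preferences are convex by Theorem 1.

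*Necessity of (4).* If (4) fails, choose an interior constant plan $e$ whose discount factor $\beta=e^\kappa$ satisfies $\kappa<(1+\sqrt\beta)/(1-\sqrt\beta)$. Perturb it to $e_t=e(1+\eta d_t)$, where $d$ has finite support, and let $S_t=\sum_{\tau\le t}d_\tau$. Since $x=\sum_t\prod_{\tau\le t}e_\tau^\kappa$,
$$\frac{d^2x}{d\eta^2}\Big|_{\eta=0}=\beta\kappa\Big[\kappa\sum_t\beta^tS_t^2-\frac1{1-\beta}\sum_t\beta^td_t^2\Big].$$
Choose $d$ so that $S_t=(-1)^t\beta^{-t/2}$ on a block of $T$ consecutive dates and $S_t=0$ elsewhere. At all but the first date of the block, $d_t=(1+\sqrt\beta)S_t$. The bracket is therefore at most
$$\kappa T-(T-1)\frac{1+\sqrt\beta}{1-\sqrt\beta},$$
which is negative for large $T$.

Two well-separated blocks give a plane of perturbations on which the second derivative is negative definite. This plane contains a non-zero direction in which the first derivative vanishes. Along that direction $V=-x$ has a strict local minimum, so it is not quasi-concave. □
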